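\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\W}{\mathbf{W}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\swift}{\texttt{SwiftAgg}}
\newcommand{\swiftp}{\texttt{SwiftAgg+}}

\begin{document}
\title{Secure Aggregation with a Silent Server: Rounds versus Worst-Case Leakage under Mid-Round Dropouts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
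We study secure aggregation among $N$ users when the server only listens, as in \swift, and a user may drop out in the middle of a round after reaching only some of its recipients. The network is synchronous, at most $D$ users drop out, and the server colludes with at most $T<N-D$ semi-honest users. The server must recover, with zero error, a sum that includes every user who has not dropped out before the last round. We prove that every scheme with $R\ge2$ rounds reveals at least
$\min\{\lfloor D/(R-1)\rfloor,\lfloor (D+T)/R\rfloor\}$
models' worth of information beyond that sum, in the worst case over dropouts, colluders and random coins. This holds even if a trusted dealer supplies correlated randomness. For $N\ge(D+1)(D+2T+1)$ we meet the bound exactly, without a dealer but with exponential communication, for all $R\ge3$ and also for $R=2$ when $T\ge D$. For every $N>D+T$ and $R\ge4$, a scheme with the user-to-user load of \swiftp{} leaks at most $\lfloor D/(R-3)\rfloor$ models. When $D,T\ge1$, perfect privacy takes exactly $D+2$ rounds, whereas four suffice if the server may speak once. The converse combines a replay attack with Sperner's lemma. The optimal scheme encrypts each upload so that the server can open it only with mutually consistent reports from $N-D$ users.
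\end{abstract}

\section{Introduction}
In federated learning, a server trains a model by repeatedly adding up local models computed by its users~\cite{mcmahan}. A local model carries information about its owner's data. A \emph{secure aggregation} protocol therefore gives the server the sum and hides everything else~\cite{bonawitz}. It has to finish when some users drop out, and it has to protect those users too.

The usual way to handle dropouts is to settle on the set of survivors and then run a recovery step for that set. In \texttt{SecAgg}~\cite{bonawitz} the server announces the set. Information-theoretic formulations likewise let the last messages depend on a survivor set known to everyone~\cite{zhaosun,zhu,li}. Jahani-Nezhad, Maddah-Ali, Li and Caire took a different route with \swift~\cite{swift}. Their users exchange secret shares and add them up, the server never transmits, and privacy is perfect in the worst case. Their follow-up \swiftp~\cite{swiftp} lowers the loads and counts the absence of a second exchange with the server among its advantages. Without dropouts, the optimal loads have since been determined by Sun~\cite{sun}.

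In the formulation of \cite{swift,swiftp}, a user sends all of its shares or none. A device that loses its connection may instead have reached some recipients and not others. The survivors then hold shares of different sums, and there is no coordinator to tell them which one to release. This raises the question of whether worst-case privacy, dropout resistance and a silent server are compatible for such dropouts, and at what cost.

In this paper we show that the cost is paid either in rounds or in leakage, and that the tradeoff is governed by
\begin{equation}\label{eq:lambda}
\lambda(D,T,R)=\min\left\{\left\lfloor\frac{D}{R-1}\right\rfloor,\ \left\lfloor\frac{D+T}{R}\right\rfloor\right\}.
\end{equation}
Here $R\ge2$ counts synchronous rounds, $D$ dropouts and $T$ colluders. For zero-error schemes that count every user still present when the last round begins, we prove the following (see Table~\ref{tab}).
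\begin{enumerate}
\item Every scheme leaks at least $\lambda$ models' worth of information beyond the sum in the worst case, whatever its communication and its correlated randomness.
\item If $N\ge(D+1)(D+2T+1)$ and $R\ge3$, the optimal leakage is exactly $\lambda$. The same holds for $R=2$ when $T\ge D$. The scheme that attains it has exponential communication.
\item For every $N>D+T$, a scheme with small loads reaches any given leakage with at most three more rounds than are necessary.
\item For $D,T\ge1$ and every $N>D+T$, perfect privacy takes exactly $D+2$ rounds.
\end{enumerate}
The formula has a direct reading. To leak one more model, the adversary spends one dropout in each of the first $R-1$ rounds, and then either one more dropout or one colluder.

\begin{table}[t]
\centering
\caption{Rounds and worst-case leakage. ``Large $N$'' means $N\ge(D+1)(D+2T+1)$. The other rows hold for all $N>D+T$.}\label{tab}
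\begin{tabular}{||l|l|c|l||}
\hline
Dropouts & Server & Rounds & Leakage, in models\\ \hline\hline
All shares or none~\cite{swiftp} & silent & $2$ & $0$\\ \hline
Mid-round & speaks once & $4$ & $0$\\ \hline
Mid-round & silent & $D+2$ & $0$; no fewer rounds suffice if $T\ge1$\\ \hline
Mid-round & silent & $R\ge4$ & between $\lambda$ and $\lfloor D/(R-3)\rfloor$\\ \hline
Mid-round, large $N$ & silent & $R\ge3$ & exactly $\lambda$\\ \hline
Mid-round, large $N$, $T\ge D$ & silent & $2$ & exactly $D$\\ \hline
\end{tabular}
\end{table}

The closest earlier results come from distributed computing. Consensus with $D$ failures takes $D+1$ rounds~\cite{fischerlynch,dolevstrong,lynch}. Chaudhuri, Herlihy, Lynch and Tuttle~\cite{chlt} showed with Sperner's lemma that agreeing on at most $k$ values takes $\lfloor D/k\rfloor+1$ rounds. We use their method and the flooding algorithms of~\cite{lynch,chlt}, and for $T=0$ our bound has the same form as theirs. Our problem, however, has a single output party and no agreement requirement. Without privacy it is solved by sending the models to the server, and constant-round secure protocols are known when the output party may speak~\cite{solitary}. We show that privacy itself forces agreement, because the server can decode again after discarding messages, and a colluder can recompute its upload. These are forms of the residual-function attack~\cite{hlp,adhoc}. Our encryption step is a conditional disclosure of secrets~\cite{gikm,benaloh}. What is new is the resulting tradeoff for aggregation, including the exact role of $T$ and a scheme that matches it.

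Section~II states the problem and Section~III the results. Section~IV gives an example, the schemes and their analysis. Section~V proves the converse.

\noindent{\bf Notation:} We write $[n]=\{1,\dots,n\}$ and $x^+=\max\{x,0\}$. For $\cS\subseteq[N]$, $\W_\cS$ is the tuple $(\W_n)_{n\in\cS}$ and $\Sigma_\cS=\sum_{n\in\cS}\W_n$. The \emph{rank} of a family of subsets of $[N]$ is the rank of their indicator vectors over the field $\mathbb F$ of the models. Entropy is measured in units of one model, that is, $L\log_2|\mathbb F|$ bits.

\section{Problem formulation}
There are $N$ users and a server, which we call party $0$. Throughout, $D\ge1$, $T\ge0$, $N>D+T$ and $R\ge2$. User $n$ has a model $\W_n\in\mathbb F^L$, where $\mathbb F$ is any finite field and $L\ge1$. Each party also has finite randomness, independent of the models. In our schemes the parties' randomness is mutually independent. The converse allows any joint distribution.

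Communication takes $R$ synchronous rounds over private links. In a round $r<R$, a user may send a message to each other user and to the server. In round $R$ it sends only to the server. A message is a function of the sender's model, its randomness and what it received in earlier rounds. The server sends nothing.

We call the opportunity for $n$ to send to $n'$ in round $r$ the \emph{slot} $(n,n',r)$. A \emph{dropout pattern} is a set $\cP$ of slots with the following property: if $\cP$ contains a slot of user $n$ in round $r$, then it contains all slots of user $n$ in later rounds. The recipient of a slot in $\cP$ gets the null symbol $\perp$. A user with a slot in $\cP$ is a \emph{dropout}, and it \emph{drops out in} the round of its earliest such slot. A user \emph{completes} round $r$ if it does not drop out in any of the rounds $1,\dots,r$. A pattern is \emph{legal} if it has at most $D$ dropouts. Note that a union of patterns is a pattern, and that a user is a dropout exactly when its round-$R$ slot is in $\cP$.

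{\bf 1. Correctness:} For every legal pattern, all models and all randomness, the server outputs a set $\cS\subseteq[N]$ and the sum $\Sigma_\cS$. The set must contain every user that completes round $R-1$. Other users may be included or not, and $\cS$ may depend on the randomness.

{\bf 2. Privacy:} A coalition consists of the server and a set $\cT$ of at most $T$ users who follow the protocol. The users in $\cH=[N]\setminus\cT$ are honest. The coalition's view $V$ consists of its models, its randomness and all messages delivered to it.

\begin{definition}[Worst-case leakage]
Let the models be independent and uniform. The leakage of a scheme is
\[
\Lambda=\max_{\cP,\cT,v}\ \big(|\cH|-1-H(\W_\cH\mid V=v)\big),
\]
where $\cP$ is legal, $|\cT|\le T$, and the view $v$ has positive probability under $\cP$. The scheme is \emph{perfectly private} if $\Lambda=0$.
\end{definition}

Since $|\cS|\ge N-D>T$, the output always gives the coalition one equation in the honest models. The quantity being maximized is therefore nonnegative, and it measures what is learned beyond the output. When $\cS$ is determined by $\cP$, the condition $\Lambda=0$ is the constraint $I(\W_\cH;V\mid\Sigma_{\cS\setminus\cT})=0$ of~\cite{swift}. As in~\cite{swift}, the \emph{user-to-user load} and the \emph{uplink load} are the total sizes of the messages sent to users and to the server, in models, as $L\to\infty$.

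\section{Main result}
The number $\lambda=\lambda(D,T,R)$ in \eqref{eq:lambda} is the largest integer $k$ with
\begin{equation}\label{eq:budget}
(R-1)k+(k-T)^+\le D .
\end{equation}

\begin{theorem}\label{thm:main}
\begin{enumerate}
\item[(a)] For all $N>D+T$ and $R\ge2$, every scheme has $\Lambda\ge\lambda$, even with correlated randomness.
\item[(b)] Let $N\ge(D+1)(D+2T+1)$. For $R\ge3$ there is a scheme with $\Lambda=\lambda$. For $R=2$ there is a scheme with $\Lambda\le D$, which equals $\lambda$ when $T\ge D$.
\end{enumerate}
\end{theorem}

The schemes of Theorem~\ref{thm:main}(b) have loads exponential in a polynomial of $N$. The next theorem has small loads and needs no further condition on $N$.

\begin{theorem}\label{thm:eff}
Let $N>D+T$.
\begin{enumerate}
\item[(a)] There is a perfectly private scheme with $R=D+2$ and uplink load at most $N/(N-D-T)$.
\item[(b)] For $R\ge4$ and $k=\lfloor D/(R-3)\rfloor$, there is a scheme with $\Lambda\le k$ and uplink load at most $(k+1)N/(N-D-T)$.
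\end{enumerate}
Both have user-to-user load at most $N(N-1)/(N-D-T)$.
\end{theorem}

Part (a) of Theorem~\ref{thm:main} is proved in Section~V, and the other statements in Section~IV. All our schemes include in $\cS$ every user that completes round~1. Their privacy holds for arbitrary models: the law of the view depends on the honest models only through a family of sums whose rank exceeds the stated leakage bound by at most one.

\begin{corollary}\label{cor}
Let $D,T\ge1$ and $N>D+T$. A perfectly private scheme exists if and only if $R\ge D+2$.
\end{corollary}
\begin{proof}
If $R\le D+1$, then $k=1$ satisfies \eqref{eq:budget}, so $\Lambda\ge1$. If $R\ge D+2$, use Theorem~\ref{thm:eff}(a) followed by empty rounds.
\end{proof}

More generally, $\lambda\ge\lfloor D/R\rfloor$. So for every $N>D+T$ and every integer $k\ge1$, leakage below $k$ requires at least $\lfloor D/k\rfloor+1$ rounds, and Theorem~\ref{thm:eff}(b) achieves it in $\lfloor D/k\rfloor+4$ rounds.

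\section{The Proposed Scheme}
\subsection{Motivation Example}
Take $N=4$, $D=T=1$ and any two-round scheme. Fix the models and the randomness. Start with no dropout, and put the slots of user~1 into the pattern one at a time, in the order
\[
(1,0,2),\quad(1,2,1),\quad(1,3,1),\quad(1,4,1),\quad(1,0,1).
\]
Users $2,3,4$ are in $\cS$ throughout. User~1 is in $\cS$ at the start. It is not in $\cS$ at the end, because nothing it sends arrives. So one of the five slots changes $\cS$ from $\{1,2,3,4\}$ to $\{2,3,4\}$.

Consider the execution just before this change. If the slot is addressed to the server, the server discards that message and decodes a second time. If it is addressed to user $n$, let $n$ collude and recompute its upload as though the message had been lost. In both cases the coalition obtains both sums, and hence $\W_1$.

A third round removes the problem. Users deal shares in round~1 and tell each other in round~2 whose shares are missing. If a share is missing, the only dropout has already happened, so everyone hears the same complaints. In round~3 all users upload shares of the same sum.

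For larger $D$ and fewer than $D+2$ rounds, the users may still disagree at the end. The general scheme limits the number of surviving opinions, and then limits how many of them the server can open.

\subsection{General case}\label{sec:general}
We use ramp secret sharing~\cite{shamir,blakley}, as in~\cite{swiftp}. Fix an extension field $\mathbb K$ of $\mathbb F$, distinct nonzero points $\alpha_1,\dots,\alpha_N\in\mathbb K$ and an integer $K\ge1$. Pad $\W_n$ with zeros and regard it, $\mathbb F$-linearly, as $K$ vectors $\W_{n,0},\dots,\W_{n,K-1}$ over $\mathbb K$. With independent uniform vectors $\Z_{n,i}$, put
\[
\F_n(x)=\sum_{i=0}^{K-1}\W_{n,i}x^i+\sum_{i=0}^{T-1}\Z_{n,i}x^{K+i},
\qquad \F_\cS=\sum_{n\in\cS}\F_n .
\]
Any $K+T$ of the values $\F_\cS(\alpha_n)$ determine $\Sigma_\cS$.

Now let $R\ge3$, $K=1$ and $\nu=D+2T+1$. Choose disjoint groups $\cG_1,\dots,\cG_{D+1}$ of $\nu$ users each. Any remaining users belong to no group. In every round before the last, each user sends a message to every other user. A user \emph{hears} another if that message arrives, and it always hears itself. It \emph{hears a group} if it hears all its members.

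The scheme refers to a fixed finite list of certificates. A \emph{report} is a pair $(\mathcal L,\sigma)$, where $\mathcal L\subseteq[N]$ and $\sigma$ is a subset of $[N]$ or $\perp$. Suppose a report $(\mathcal L_n,\sigma_n)$ is assigned to each user $n$ of a set $\cB$. A group is \emph{supported} if $T+1$ of its members lie in $\cB$ and have the same $\sigma_n\ne\perp$. The assignment is a \emph{certificate} $c$ if
\begin{itemize}
\item $|\cB|=N-D$;
\item $\cB\subseteq\mathcal L_n$ for every $n\in\cB$;
\item some group is supported.
\end{itemize}
The first supported group is the \emph{deciding group} of $c$. The set that its supporters report is denoted by $\cS(c)$, with ties broken by a fixed rule.

\begin{enumerate}
\item {\bf Sharing (round 1):} User $n$ sends $\F_n(\alpha_{n'})$ to each user $n'$. For each certificate $c$ whose set $\cB$ contains $n'$, it also sends $n'$ an independent uniform key $\Z^c_{n\to n'}$ of the size of a share. This includes $n'=n$. Let $\cA_n$ be the set of users that $n$ hears. This is its first \emph{candidate}.

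\item {\bf Narrowing the candidates (rounds $2,\dots,R-1$):} Each user sends its candidate to all users. In round~2, the \emph{value} of a group is the intersection of its members' candidates. In later rounds, it is the candidate of its lowest-numbered member. Each user replaces its candidate by the value of the first group it hears. There is such a group, since some group contains no dropout.

\item {\bf Communication with the server (round $R$):} The \emph{true report} of user $n$ is $(\mathcal L_n,\sigma_n)$, where $\mathcal L_n$ is the set of users it heard in round $R-1$. If $n$ belongs to a group and heard that group in round $R-1$, then $\sigma_n$ is the group's value in that round. Otherwise $\sigma_n=\perp$. User $n$ uploads:
\begin{itemize}
\item its true report;
\item all keys $\Z^c_{n'\to n}$ it holds for certificates $c$ that assign this report to $n$;
\item for each certificate $c$ with $\cS(c)\subseteq\cA_n$, the ciphertext
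\[
\mathbf Y_n^c=\F_{\cS(c)}(\alpha_n)+\sum_{n'\in\cB}\Z^c_{n\to n'},
\]
where $\cB$ is the user set of $c$.
\end{itemize}

\item {\bf Recovering the result:} The server takes the $N-D$ lowest-numbered users whose uploads arrived and forms a certificate $c$ from their reports. It decrypts the ciphertexts $\mathbf Y^c_n$ and outputs $\cS(c)$ and $\Sigma_{\cS(c)}$.
\end{enumerate}

\subsection{Proof of correctness}
The chosen users are not dropouts, so they heard each other in round $R-1$. A group with no dropout has at least $\nu-D\ge T+1$ members among them, and these all report its value. So the reports form a certificate $c$, and $\cS(c)$ is the value of a group in round $R-1$.

After round~2, values are only copied. Hence $\cS(c)=\bigcap_{n\in\cG_\gamma}\cA_n$ for some $\gamma$. This set contains every user that completes round~1. At least $\nu-D\ge T+1$ members $n$ of $\cG_\gamma$ are not dropouts. Each has $\cS(c)\subseteq\cA_n$, so it uploads $\mathbf Y_n^c$. Its keys were all delivered in round~1, and the chosen users upload those for $c$. The server thus obtains $T+1$ values of $\F_{\cS(c)}$ and interpolates.

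\subsection{Proof of privacy}
Fix a legal pattern and a coalition. Let $d_r$ be the number of users that drop out in round $r$. All candidates and true reports are determined by the pattern.

\begin{lemma}\label{lem:share}
Let $\cF$ be a fixed family of sets of rank at most $\kappa+1$. Suppose that, given the models, $V$ can be generated from independent randomness together with the polynomials $\F_t$ for $t\in\cT$, the shares $\F_n(\alpha_t)$ for $n\in[N]$ and $t\in\cT$, and the polynomials $\F_\cS$ for $\cS\in\cF$. Then the law of $V$ depends on the models only through $\W_\cT$ and $(\Sigma_\cS)_{\cS\in\cF}$. For uniform models, every view $v$ satisfies $H(\W_\cH\mid V=v)\ge|\cH|-1-\kappa$.
\end{lemma}
\begin{proof}
Extend $\cT$ to a set of exactly $T$ users, and let $\mathbf E_n$ list the values of $\F_n$ at their points. The $T\times T$ matrix $(\alpha_t^{K+i})$ is invertible. So the $\mathbf E_n$ are uniform and independent of the models, and $\F_n$ is a fixed linear function of $(\W_n,\mathbf E_n)$. Thus $\F_\cS$ is determined by $\Sigma_\cS$ and the $\mathbf E_n$, which gives the first claim.

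For uniform models, the posterior of $\W_\cH$ is then invariant under translation by any vector that leaves the sums in $\cF$ unchanged. These vectors form a subspace of dimension at least $(|\cH|-\kappa-1)L$, which gives the second claim.
\end{proof}

Call a certificate \emph{open} if every honest member of its set $\cB$ is a non-dropout and is assigned its true report. The reports assigned to colluders are unrestricted. The certificate used by the server is open. Put
\[
\cF=\{\cS(c):c\text{ is open}\},
\]
and let $\kappa+1$ be the rank of $\cF$.

\begin{lemma}\label{lem:lock}
The hypothesis of Lemma~\ref{lem:share} holds for this family $\cF$.
\end{lemma}
\begin{proof}
If $c$ is not open, some honest $n'\in\cB$ delivers no key for $c$ to the server. For each honest $n$, the key $\Z^c_{n\to n'}$ then enters the view only through $\mathbf Y^c_n$. These ciphertexts are therefore uniform and independent of each other and of the rest of the view. The rest consists of data determined by the pattern, keys, the colluders' own polynomials and shares, the colluders' uploads, and ciphertexts for open certificates. The colluders' uploads are functions of the preceding items. A ciphertext for an open $c$ is a function of keys and $\F_{\cS(c)}$.
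\end{proof}

It remains to bound $\kappa$. Let $m+1$ be the number of groups that are the deciding group of some open certificate. Among the $T+1$ supporters of a deciding group, one is honest. For open $c$, it follows that an honest non-dropout heard the deciding group in round $R-1$, and that $\cS(c)$ is that group's value in round $R-1$. In particular,
\begin{equation}\label{eq:km}
\kappa\le m .
\end{equation}

\begin{lemma}\label{lem:early}
$\kappa\le d_r$ for $1\le r\le R-2$.
\end{lemma}
\begin{proof}
Every set in $\cF$ contains all users that complete round~1. Its indicator vector lies in the span of the all-ones vector and the $d_1$ unit vectors of the round-1 dropouts. Hence $\kappa\le d_1$.

For $r\ge2$, let $\cV_r$ be the set of candidates held after round $r$ by users that complete round $r$. Let $\cG_\gamma$ be the first group whose members all complete round $r$. Everyone hears it. An earlier group heard by such a user has all its members completing round $r-1$, so it contains a user that drops out in round $r$. The groups are disjoint, and so $|\cV_r|\le d_r+1$.

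From round~3 on, the value of a group that is heard is a candidate of the previous round. So if $R\ge4$, then $\cF\subseteq\cV_{R-2}\subseteq\dots\subseteq\cV_2$, and $\kappa\le d_r$ follows for $2\le r\le R-2$.
\end{proof}

\begin{lemma}\label{lem:count}
$d_1+\dots+d_{R-2}+m+(m-T)^+\le D$.
\end{lemma}
\begin{proof}
Choose an open certificate $c^*$, with user set $\cB^*$, whose deciding group has the largest index. Each of the other $m$ deciding groups comes earlier, so it is not supported in $c^*$. We find three disjoint collections of users outside $\cB^*$.

\emph{Early dropouts.} Since $N-D>T$, the set $\cB^*$ has an honest member. That member heard all of $\cB^*$ in round $R-1$. So all users that drop out in rounds $1,\dots,R-2$ lie outside $\cB^*$.

\emph{Dropouts of round $R-1$.} Let $\cG$ be one of the $m$ groups. At least $\nu-D=2T+1$ of its members are in $\cB^*$, and at least $T+1$ of those are honest. Each reports the value of $\cG$ or $\perp$. As $\cG$ is not supported in $c^*$, one of them reports $\perp$. That user failed to hear some $x\in\cG$ in round $R-1$, so $x\notin\cB^*$. On the other hand, some non-dropout heard all of $\cG$ in that round, because $\cG$ decides an open certificate. So $x$ drops out exactly in round $R-1$. The groups are disjoint, so this gives $m$ users.

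\emph{Non-dropouts.} At least $(m-T)^+$ of the $m$ groups contain no colluder. Let $\cG$ be one of them. In an open certificate decided by $\cG$, its $T+1$ supporters are honest non-dropouts whose true reports give the value of $\cG$. If they were all in $\cB^*$, they would support $\cG$ in $c^*$. So one of them is outside $\cB^*$.

Exactly $D$ users lie outside $\cB^*$, which proves the lemma.
\end{proof}

By \eqref{eq:km} and Lemmas~\ref{lem:early} and~\ref{lem:count},
\[
(R-1)\kappa+(\kappa-T)^+\le D .
\]
So $\kappa\le\lambda$ by \eqref{eq:budget}, and Lemmas~\ref{lem:share} and~\ref{lem:lock} give $\Lambda\le\lambda$. Together with part (a), this proves Theorem~\ref{thm:main}(b) for $R\ge3$.

\subsection{Two rounds}
For $R=2$, omit Step~2 and let the true report of user $n$ be $\cA_n$. A certificate is now any assignment of subsets of $[N]$ to $N-D$ users. Let $\cS(c)$ consist of the users that are missing from at most $T$ of these subsets. The keys, ciphertexts and decoding are unchanged.

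In the server's certificate, only round-1 dropouts are missing from any report. So $\cS(c)$ contains every user that completes round~1. At most $D$ members of $\cS(c)$ are missing from some report, each from at most $T$ reports. Hence at least $N-D-DT\ge T+1$ of the chosen users have $\cS(c)\subseteq\cA_n$, and decoding succeeds.

In an open certificate, only colluders' reports can omit a user that completes round~1. Every such user is therefore in $\cS(c)$, and $\kappa\le d_1\le D$. Lemmas~\ref{lem:share} and~\ref{lem:lock} apply as before. This completes the proof of Theorem~\ref{thm:main}(b).

\subsection{The communication loads}
The schemes above use up to $2^{O(N^2)}$ certificates, which accounts for their large loads. We now prove Theorem~\ref{thm:eff} with schemes that use no keys.

Take $K=N-D-T$, so that any $N-D$ shares determine a sum. In round~1 users deal their shares. Each user then forms a \emph{complaint set}, consisting of the users it did not hear. Complaint sets contain only round-1 dropouts. A share has size $1/K$ as $L\to\infty$, and the other messages between users have size independent of $L$. The user-to-user load is thus at most $N(N-1)/K$.

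\emph{Part (a).} In each of the rounds $2,\dots,D+1$, every user sends its complaint set to all users and replaces it by the union of the sets it hears. In round $D+2$, user $n$ uploads the complement $\cS$ of its complaint set, together with $\F_\cS(\alpha_n)$. It can compute this share because its own complaints are excluded from $\cS$.

If $d_1=0$, all complaint sets are empty. Otherwise, in one of the $D$ rounds $2,\dots,D+1$ nobody drops out. After that round all remaining users hold the same set, and it never changes. So the server receives at least $N-D$ shares of a single polynomial $\F_\cS$. Lemma~\ref{lem:share} with $\cF=\{\cS\}$ gives $\Lambda=0$.

\emph{Part (b).} In round~2, users exchange complaint sets. Each takes as its candidate the complement of the union of the sets it hears. A user that completes round~2 was heard by everyone, so it holds the shares of all members of all candidates.

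In rounds $3,\dots,R-2$, users exchange candidates, and each adopts that of the lowest-numbered user it hears. In round $R-1$ they exchange candidates once more without changing them. In round $R$, user $n$ uploads its own candidate and a maximal linearly independent subfamily of the candidates it heard in round $R-1$. It adds $\F_\cS(\alpha_n)$ for each $\cS$ in that subfamily.

The server chooses the candidate $\cS$ of the first user whose upload arrived. Everyone heard this candidate in round $R-1$. By linearity each upload yields a value of $\F_\cS$, so the server has at least $N-D$ values.

For privacy, let $\cF$ be the family of candidates held after round $R-2$ by users that complete that round, and let $\kappa+1$ be its rank. As in Lemma~\ref{lem:early}, $\kappa\le d_1$. In a round $r\in\{3,\dots,R-2\}$, a user adopts the candidate of either a round-$r$ dropout or the lowest-numbered user that completes round $r$. No new candidates arise later, so $\kappa\le d_r$. These $R-3$ bounds give $\kappa\le\lfloor D/(R-3)\rfloor$. Lemma~\ref{lem:share} bounds the leakage, and each user uploads at most $\kappa+1$ shares. This proves Theorem~\ref{thm:eff}.

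\begin{remark}
If the server may speak, users send it their complaint sets in round~2. It announces the complement $\cS$ of their union in round~3, and users upload shares of $\F_\cS$ in round~4. By Lemma~\ref{lem:share} this is perfectly private for every $D<N-T$.
\end{remark}

\section{Proof of the converse}
We build a $k$-dimensional grid of legal patterns in which one coalition, in one execution, can compute the server's outputs at all corners of a unit cube. Sperner's lemma then finds a cube with $k+1$ linearly independent outputs.

\subsection{Replaying an execution}
A slot $(x,y,r)$ is \emph{harmless} for a pattern $\cP$ if $y$ is the server, or if $\cP$ contains all slots of user $y$ after round $r$. A slot that is harmless for $\cP$ is harmless for any larger pattern. A slot is \emph{late} if it is addressed to a user in round $R-1$.

\begin{lemma}\label{lem:replay}
Let $\cP^\circ\subseteq\cP$ be patterns. Suppose each slot of $\cP\setminus\cP^\circ$ is harmless for $\cP^\circ$, or is late and addressed to a member of $\cT$. Then, for the same models and randomness, the server's view under $\cP$ is a fixed function of the view of coalition $\cT$ under $\cP^\circ$.
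\end{lemma}
\begin{proof}
We show by induction on $r$ that a round-$r$ slot outside $\cP$ carries the same message under both patterns, unless $r=R$ and its sender is in $\cT$. Let $y$ be the sender. By induction, the earlier messages received by $y$ differ only on slots of $\cP\setminus\cP^\circ$. Such a slot cannot be harmless for $\cP^\circ$, since then the round-$r$ slots of $y$ would be in $\cP^\circ$. So it is late, which forces $r=R$ and $y\in\cT$.

The coalition therefore erases the messages it received on slots of $\cP\setminus\cP^\circ$ and recomputes those uploads of its members that are not in $\cP$. The result is the server's view under $\cP$.
\end{proof}

\subsection{Silencing one user}
An \emph{ordinary step} moves between two patterns $\cP$ and $\cP\cup\{e\}$, in either direction, where $e$ is harmless for $\cP$. In a \emph{late step}, $e$ is late instead. Let $\cQ(n,r)$ be the pattern of all slots of user $n$ in rounds $r,\dots,R$. The next lemma adapts the chain construction for consensus~\cite{lynch}. Allowing late steps saves one dropout.

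\begin{lemma}\label{lem:walk}
Put $\rho=R$ if only ordinary steps are allowed, and $\rho=R-1$ if late steps are also allowed. Let $\cP$ be a pattern with at most $d$ dropouts, and let $n\in[N]$ and $r\in[R]$. There is a walk from $\cP$ to $\cP\cup\cQ(n,r)$ of at most $(3N+1)^{R-r}$ steps in which every pattern has at most $d+\max\{1,\rho-r+1\}$ dropouts.
\end{lemma}
\begin{proof}
Use downward induction on $r$. For $r=R$ there is at most one slot to add, and it is addressed to the server.

For $r<R$, first walk to $\cP\cup\cQ(n,r+1)$. Then add the missing round-$r$ slots of user $n$ one at a time. Let $\cP'$ be the current pattern, which has at most $d+1$ dropouts, and let $e=(n,y,r)$ be the next slot. If $y$ is the server, or if $r=\rho=R-1$, add $e$ in one step.

Otherwise $r\le\rho-1$. Walk from $\cP'$ to $\cP'\cup\cQ(y,r+1)$ and add $e$, which is now harmless. Then follow backwards the walk from $\cP'\cup\{e\}$ to $\cP'\cup\{e\}\cup\cQ(y,r+1)$. By induction, all these patterns have at most $d+1+(\rho-r)$ dropouts.

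User $n$ has $N$ slots in round $r$. If $\ell$ bounds the length for $r+1$, the new length is at most $\ell+N(2\ell+1)\le(3N+1)\ell$.
\end{proof}

We also note that
\begin{equation}\label{eq:absent}
\cQ(n,1)\subseteq\cP\quad\Longrightarrow\quad n\notin\cS
\end{equation}
for legal $\cP$. Otherwise, changing $\W_n$ alone would change $\Sigma_\cS$ without changing the server's view.

\subsection{Proof of Theorem~\ref{thm:main}(a)}
We use the cubical form of Sperner's lemma.

\begin{lemma}[Kuhn~\cite{kuhn}]\label{lem:kuhn}
Give each point $\mathbf x\in\{0,\dots,M\}^k$ bits $b_1(\mathbf x),\dots,b_k(\mathbf x)$, with $b_i(\mathbf x)=0$ when $x_i=0$ and $b_i(\mathbf x)=1$ when $x_i=M$. Label $\mathbf x$ by the least $i$ with $b_i(\mathbf x)=1$, or by $k+1$ if there is none. Then the corners of some unit cube carry all $k+1$ labels.
\end{lemma}

Let $k=\lambda$. We may assume $k\ge1$. Fix any values of the models and any value of the randomness that has positive probability.

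{\bf The grid.} For each $i\in[k]$ we define a sequence of states $(\cP_i(x),p_i(x))$, $x=0,\dots,M$. A state consists of a pattern and an integer \emph{pointer}. Start from $(\emptyset,0)$. For $n=1,\dots,D+1$ in turn, do the following:
\begin{enumerate}
\item walk from $\emptyset$ to $\cQ(n,1)$ by Lemma~\ref{lem:walk};
\item advance the pointer from $n-1$ to $n$, keeping the pattern fixed;
\item walk back to $\emptyset$.
\end{enumerate}
Allow late steps if and only if $i\le T$. Repeat final states so that all $k$ sequences have the same length. The patterns of sequence $i$ have at most $R-1$ dropouts if $i\le T$, and at most $R$ otherwise. By \eqref{eq:budget}, the pattern
\[
\cP(\mathbf x)=\bigcup_{i=1}^k\cP_i(x_i)
\]
is legal for every grid point $\mathbf x$.

{\bf The labels.} Let $\cS(\mathbf x)$ be the set output under $\cP(\mathbf x)$, and let $\mu(\mathbf x)$ be its least element. There are at most $D$ dropouts, so $1\le\mu(\mathbf x)\le D+1$. Put $b_i(\mathbf x)=1$ if $\mu(\mathbf x)\le p_i(x_i)$, and $b_i(\mathbf x)=0$ otherwise. Since $p_i(0)=0$ and $p_i(M)=D+1$, Lemma~\ref{lem:kuhn} applies. Fix a cube with all $k+1$ labels.

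Within this cube, the label is a function of $\mu$. Indeed, $p_i$ is constant on the cube unless the cube's edge in direction $i$ advances the pointer from some $n-1$ to $n$. In that case every corner's pattern contains $\cQ(n,1)$. Then $\mu\ne n$ at every corner by \eqref{eq:absent}, and the conditions $\mu\le n-1$ and $\mu\le n$ coincide. So there are $k+1$ corners whose output sets $\cS_0,\dots,\cS_k$ have least elements
\[
\mu_0<\mu_1<\dots<\mu_k .
\]

{\bf The coalition.} In direction $i$, the two patterns of the cube's edge are $\cP_i^\circ$ and either $\cP_i^\circ$ or $\cP_i^\circ\cup\{e_i\}$. Put $\cP^\circ=\bigcup_i\cP_i^\circ$. This is the pattern of a corner, so it is legal. Every corner's pattern consists of $\cP^\circ$ and some of the slots $e_i$.

Let $\cT$ be the set of recipients of those $e_i$ that are not harmless for $\cP^\circ$. Such a slot comes from a late step, so $i\le T$ and $|\cT|\le T$. A late slot addressed to a dropout of $\cP^\circ$ is harmless for $\cP^\circ$. Hence no member of $\cT$ is a dropout of $\cP^\circ$.

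Let $v$ be the view of this coalition under $\cP^\circ$. By Lemma~\ref{lem:replay}, $v$ determines the server's output at every corner. These outputs are correct for all models and randomness that produce $v$. So $v$ determines $\Sigma_{\cS_0},\dots,\Sigma_{\cS_k}$.

{\bf Independence of the sums.} We claim that $\mu_j\notin\cT$ for $j<k$. User $\mu_j$ is not in $\cS_k$. By correctness, it drops out before round $R$ at the corner that outputs $\cS_k$. So for some $i$, a pattern of the edge in direction $i$ contains both an earlier slot of $\mu_j$ and its round-$R$ slot. At most one of these two slots is $e_i$, and the other lies in $\cP_i^\circ$. Thus $\mu_j$ is a dropout of $\cP^\circ$, which proves the claim.

Since $|\cS_k|\ge N-D>T$, we can also pick $\mu'\in\cS_k\setminus\cT$. Restrict the indicator vectors of $\cS_0,\dots,\cS_k$ to the honest users $\mu_0,\dots,\mu_{k-1},\mu'$. They form an upper triangular matrix with ones on the diagonal. The coalition knows its own models, so $v$ imposes $k+1$ independent vector equations on $\W_\cH$. Therefore
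\[
H(\W_\cH\mid V=v)\le|\cH|-k-1,
\]
and $\Lambda\ge k$. \hfill$\blacksquare$

\begin{remark}[Leaving out more dropouts]\label{rem:weak}
Suppose $\cS$ is only required to contain the non-dropouts. The stronger requirement was used only to show that $\mu_j\notin\cT$. That step is empty without colluders, so $\Lambda\ge\lfloor D/R\rfloor$ still holds. If $k=1$, the colluder is a dropout at neither corner and belongs to both output sets, so it differs from $\mu_0$. Hence Corollary~\ref{cor} also remains true.
\end{remark}

\begin{remark}[How likely the leak is]
Suppose $\cS$ is determined by the pattern, as in all schemes of this paper. Then the cube does not depend on the models or the randomness. For one fixed pattern and coalition the attack succeeds with probability one, and $I(\W_\cH;V\mid\Sigma_{\cS\setminus\cT})\ge\lambda$. The attack only reruns the colluders' last step and the decoder, so it also applies to schemes built on computational assumptions.

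A scheme that randomizes $\cS$ may make the leak rare, as randomized consensus does for disagreement~\cite{cms}, but for constant $R$ it cannot make it negligible. Let $T\ge1$ and $R\le D+1$, and take the walk from $\emptyset$ to $\cQ(1,1)$ with late steps allowed. For every choice of models and randomness, some step changes whether $1\in\cS$. So one fixed step does this with probability at least $(3N+1)^{1-R}$. As in Remark~\ref{rem:weak}, the colluder needed for that step, if any, is not user~1 whenever the change occurs. By Lemma~\ref{lem:replay}, the coalition then obtains two independent sums.
\end{remark}

\section{Conclusion}
With a silent server and mid-round dropouts, secure aggregation must trade rounds against worst-case leakage. For $D,T\ge1$, perfect privacy takes exactly $D+2$ rounds. For $R\ge3$ and $N\ge(D+1)(D+2T+1)$, the least leakage in $R$ rounds is exactly $\min\{\lfloor D/(R-1)\rfloor,\lfloor(D+T)/R\rfloor\}$.

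Three questions remain open. For $R=2$, $T<D$ and large $N$, we have only shown that the optimum lies between $\lfloor(D+T)/2\rfloor$ and $D$. For smaller $N$, our upper and lower bounds differ by up to three rounds. Finally, we do not know whether the exact optimum can always be reached with polynomial communication.

\end{document}
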